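\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tstar}{t^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Kinetics of a Conjunction: A Doubly Logarithmic Rate Law\\ for Emergence and Plasticity Loss in Softmax Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax head that earns no credit still receives gradient noise, and the noise commits it to a slot. We determine what this does to the formation time $\tstar$ of a circuit whose $K$ heads must each find one of $W$ slots, under constant-step minibatch SGD. Nucleation theory predicts a memoryless wait that depends only on the number of missing parts. We prove that the gradient can supply \textbf{at most $\gamma$ missing parts} once the heads are committed, where $\gamma=2$ for soft attention and $\gamma=1$ for sampled attention trained by REINFORCE. The other parts must arrive by chance, and the rate law then governs $\ln\ln\tstar$ in place of $\tstar$.

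\emph{Forward}: for $K>\gamma$ and every small step size, the circuit forms almost surely, but $P(\tstar>t)=(\ln t)^{-\lambda+o(1)}$. The exponent $\lambda$ is an explicit eigenvalue, independent of step size and batch size. For REINFORCE at any fixed step size the typical wait is \textbf{triply exponential}, $\ln\ln\ln\tstar\sim K\ln W$, on a task that exact gradients solve in about $W^K$ steps. \emph{Backward}: from a substrate of committed heads we find the limit law of $\ln\ln\tstar$. For wide windows and more than $\gamma$ missing parts it is exponential, and its rate depends on the size of the circuit but not on how many parts are missing. Scope: positional heads, a fixed parity readout, and a loss linear in the output.
\end{abstract}

\section{Introduction: how often does a circuit get an attempt?}

Dong \cite{dong} models the emergence of a capability as nucleation. A circuit has $K$ parts and earns nothing until all are aligned. Training makes attempts at a frequency $\nu$, and each attempt succeeds with probability of order $e^{-\beta K}$. Two predictions follow. The wait is exponentially distributed, and parts that are already built do not affect it.

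The same paper notes that every force on an attention score carries a factor of the attention mass, and uses this to show that background tasks can pin a head. That factor multiplies the \emph{noise} as well. A head that wanders toward one slot slows down, even with no background task to hold it there. This raises a question that the rate law passes over. \emph{If the attempts are driven by the target task's own gradient noise, does their frequency stay constant, and if it does not, what is the law of the wait?}

We answer it in a parity model whose population loss is exactly one minus Dong's order parameter. With $W$ candidate slots for each part,
\begin{equation}\label{eq:law}
-\ln P(\tstar>t)\;\sim\;\lambda\times\underbrace{\ln\ln t}_{\text{attempts}},
\qquad
\lambda\;\sim\;\underbrace{(\gamma+1)\binom{K}{\gamma+1}}_{\text{sites}}\times\underbrace{W^{-(K-\gamma)}}_{\text{barrier}},
\end{equation}
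the first as $t\to\infty$ and the second as $W\to\infty$. The combinatorial barrier survives, with $\beta=\ln W$. The attempt frequency, in this integrated sense, is $1/(t\ln t)$.

The integer $\gamma$ describes the noise: a score of small mass $a$ has variance of order $a^\gamma$ per step. Heuristically, by time $t$ noise has pushed every non-leading mass down to $t^{-1/\gamma}$. With $m$ parts missing the signal is then $t^{-m/\gamma}$, which is summable exactly when $m>\gamma$. A proof must deal with the critical case $m=\gamma$, with brief excursions during which the signal is large, and with noise that is correlated across heads. We do this in \S\ref{sec:core}. We then read the result \emph{forward}, from initialization (Theorems~\ref{thm:tail} and~\ref{thm:triple}), and \emph{backward}, from committed heads (Theorem~\ref{thm:aged}).

\textbf{Status of the claims.} Every numbered statement is proved for the discrete algorithm, with no diffusion approximation and no mixing assumption. We report no experiments. The limits of the model are listed in \S\ref{sec:scope}.

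\section{Model and apparatus}

\textbf{Task.} An example consists of $K$ blocks of $W\ge2$ independent uniform signs $x^h_j$. Its label is $y=\prod_h x^h_1$. Head $h$ reads block $h$ and is not told that slot $1$ is the required one. It has scores $s^h\in\mathbb R^W$ with sum zero, and attention $a^h=\operatorname{softmax}(s^h)$. Following \cite{dong}, the order parameter and the formation time are
\[
\phi=\prod_{h=1}^K p_h,\quad p_h=a^h_1,\qquad \tstar=\min\{t:\phi_t\ge\tfrac12\}.
\]

\textbf{Two learners.} One step adds to the scores the average $\Delta$ of $B$ independent single-example updates, with constant step size $\eta$.
\begin{itemize}
\item \emph{Soft attention} ($\gamma=2$). The output is $f=\prod_h\sum_j a^h_jx^h_j\in[-1,1]$, and the loss is the hinge loss $1-yf$. The update is $\eta\nabla_s(yf)$.
\item \emph{Sampled attention} ($\gamma=1$). The heads independently draw slots $J_h\sim a^h$ and answer $\prod_h x^h_{J_h}$. The reward $r$ is $+1$ for a correct answer and $-1$ otherwise. Head $h$ makes the REINFORCE update $\eta r(e_{J_h}-a^h)$ \cite{williams}.
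\end{itemize}
Both learners perform stochastic gradient descent on $1-\phi$.

\textbf{Notation.} The \emph{leader} of a head is a slot of greatest mass. Put $b_h=1-\max_j a^h_j$ and $b=\max_h b_h$. Since the scores of a head sum to zero, its leader has a nonnegative score, and
\begin{equation}\label{eq:cons}
a_j\le e^{s_j},\qquad e^{-Ws_j}=\prod_{k=1}^W\frac{a_k}{a_j}.
\end{equation}
We write $\E_t$ for expectation given the past, and $\Delta G$ for the one-step change of a function $G$ of the scores. Unless stated otherwise, positive constants $c,C$ depend only on $K,W,B,\eta$.

\begin{lemma}[Drift and noise]\label{lem:mom}
Let $c_0=1/B$ if $\gamma=1$, and $c_0=W^{1-K}/B$ if $\gamma=2$. Then:
\begin{enumerate}
\item[(i)] $\sum_j\Delta^h_j=0$ and $|\Delta^h_j|\le\eta$;
\item[(ii)] $\E_t\Delta^h=\eta\phi\,(e_1-a^h)$;
\item[(iii)] $c_0\eta^2[a^h_j(1-a^h_j)]^\gamma\le\E_t(\Delta^h_j)^2\le2\eta^2[a^h_j(1-a^h_j)]^\gamma$;
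\item[(iv)] for $h\ne k$, $\;|\E_t\Delta^h_1\Delta^k_1|\le(1-\frac1W)\big(\E_t(\Delta^h_1)^2\,\E_t(\Delta^k_1)^2\big)^{1/2}+\eta^2\phi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging turns a second-moment matrix $\Sigma$ with mean $\mu$ into $\Sigma/B+(1-1/B)\mu\mu^{\top}$. So it suffices to treat $B=1$.

For sampled attention, $r^2=1$ and $\E[r\mid J]=\one\{\text{all }J_h=1\}$. This gives (i)--(iii), and the left side of (iv) is zero.

For soft attention put $z^h_j=x^h_1x^h_j$ and $v_h=\sum_ja^h_jz^h_j$. Within a head the $z_j$ are orthonormal, with $z_1=1$, and different heads are independent. We have
\[
\Delta^h_j=\eta\,a^h_j(z^h_j-v_h)\prod_{k\ne h}v_k .
\]
Items (i) and (ii) follow from $|z_j-v|\le2(1-a_j)$ and $\E v_h=p_h$. For (iii), note that $\E v^2=|a|^2\in[1/W,1]$, and that $\E(z_j-v)^2=|e_j-a|^2$ lies between $(1-a_j)^2$ and $2(1-a_j)^2$.

For (iv), the uncentered correlation of $\Delta^h_1$ and $\Delta^k_1$ is the product, over the two heads, of the cosine between $e_1-a$ and $a$. Since $e_1-a\perp\one$, each squared cosine is at most $(|a|^2-1/W)/|a|^2\le1-1/W$.
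\end{proof}

We use (iii) in the following form, where $\ell$ is the leader of head $h$:
\begin{equation}\label{eq:var}
\E_t(\Delta^h_j)^2\le2\eta^2\min(a^h_j,b_h)^\gamma,\qquad \E_t(\Delta^h_\ell)^2\ge c_0\eta^2(b_h/W)^\gamma .
\end{equation}

Without noise, the time to formation is just what the barrier law suggests.

\begin{proposition}[The noiseless baseline]\label{prop:gd}
For exact gradient descent with $\eta\le1$,
\[
\frac{\phi_0^{-1}-2}{2K\eta}\le\tstar\le\frac{16K}{\eta\,\phi_0}.
\]
\end{proposition}

\begin{proof}
The function $\ln\phi$ has gradient $d=(e_1-a^h)_h$ and Hessian between $-I$ and $0$. Before $\tstar$ we have $\sum_h(1-p_h)\ge1-\phi>\frac12$, so $1/(4K)\le|d|^2\le2K$. The step $\eta\phi d$ therefore raises $\ln\phi$ by between $\eta\phi/(8K)$ and $2K\eta\phi$. Hence it lowers $1/\phi$ by between $\eta/(16K)$ and $2K\eta$.
\end{proof}

\section{The mathematical core: settling, capture and flips}\label{sec:core}

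\subsection{Setting and definitions}

We cut training into stages of rapidly growing length. Within a stage, time is counted from its start. The symbol $o(1)$ refers to $D\to\infty$ and is uniform over the allowed starting states.

\begin{definition}[Stage]
A \emph{stage at level $D$} starts from a state in which all scores are at least $-D/W$. Put $n=\lceil e^{\gamma D}\rceil$. A \emph{breach} is a score below $-D/W-\sqrt D$. Let $\bar\sigma$ be the earliest of $n$, $\tstar$ and the first breach.

The stage \emph{settles}, and ends, at the first $t\in[n/2,\bar\sigma)$ with $b_t\le e^{-D+\sqrt D}$. If there is no such time it ends at $\bar\sigma$. In that case it \emph{forms} if $\bar\sigma=\tstar$, and \emph{fails} otherwise. Its end time is $\sigma$.
\end{definition}

\begin{definition}[Age and missing parts]
A state has \emph{age $D$ with $m$ missing parts} if all scores are at least $-D/W-D^{2/3}$, and $s^h_1$ is within $D^{2/3}$ of $-D/W$ for $m$ heads and within $D^{2/3}$ of $D-D/W$ for the rest. The latter heads are \emph{built}.
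\end{definition}

The basic example is $s^h=D(e_{\ell_h}-\one/W)$, in which each head prefers one slot by a margin $D$.

\subsection{The settling law}

\begin{lemma}[Until the circuit forms, noise commits every head]\label{lem:settle}
There is $C=C(W,\eta,c_0)$ such that a stage at level $D\ge C$ has the following properties.
\begin{enumerate}
\item[(a)] $|s_t|_\infty\le D$ for $t\le\bar\sigma$. For every stopping time $\zeta\le\bar\sigma$, $\;\E_\zeta\sum_{\zeta\le t<\bar\sigma}b_t^\gamma\le CKD^2$.
\item[(b)] A breach by time $\bar\sigma$, and a failure, each have probability at most $(KD)^Ce^{-\sqrt D}$.
\item[(c)] If the stage settles, every head satisfies $|s^h-D(e_\ell-\one/W)|_\infty\le D^{2/3}$, where $\ell$ is its leader. In particular the state has age $D$.
\end{enumerate}
The same holds, with $\tstar$ read as $\infty$, for any driftless process satisfying Lemma~\ref{lem:mom}(i) and (iii).
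\end{lemma}

\begin{proof}
Constants in this proof depend only on $W,\eta,c_0$. Let $g=\eta\phi$, or $g=0$ in the driftless case.

(a) Up to $\bar\sigma$ every score is at least $-D/W-\sqrt D-\eta$. The zero sum then gives $|s|_\infty\le D$. Hence
\[
\Psi=1+K(W+6)-\frac{|s|^2}{D^2}-\frac6D\sum_hs^h_1
\]
stays in $[1,CK]$. We have $|\langle s^h,e_1-a^h\rangle|\le2D(1-p_h)$, and $\sum_h(1-p_h)\ge\frac12$ before formation. So for $t<\bar\sigma$,
\begin{equation}\label{eq:psi}
\E_t\Delta\Psi\le-\frac{\E_t|\Delta|^2}{D^2}-\frac{2g}{D}\sum_h(1-p_h)\le-\frac{\E_t|\Delta|^2}{D^2}-\frac gD .
\end{equation}
By \eqref{eq:var}, $\E_t|\Delta|^2\ge cb^\gamma$. Summing over $t$ proves (a).

(b) Fix a score $s^h_j$, with mass $a$, and let $G=e^{-\gamma Ws^h_j}$. Then $\E_t\Delta G\le CG(ga+a^\gamma)$. Also $|\Delta G|\le CG|\Delta^h_j|$ and $|\Delta\Psi|\le C\sqrt K|\Delta|/D$, so
\[
|\Delta G\,\Delta\Psi|\le G\Big(\frac{|\Delta|^2}{2D^2}+CK(\Delta^h_j)^2\Big).
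\]
Together with \eqref{eq:psi} this gives
\[
\E_t\Delta(G\Psi)\le G\Big(CKa^\gamma-\frac{cb^\gamma}{D^2}\Big)+Gg\Big(CKa-\frac1D\Big).
\]
The first term is positive only if $(b/a)^\gamma\le CKD^2$, and $Ga^\gamma\le(b/a)^{\gamma(W-1)}$ by \eqref{eq:cons}. The second is positive only if $1/a\le CKD$, and $G\le a^{-\gamma W}$. Thus $\E_t\Delta(G\Psi)\le(KD)^C$.

Since $G_0\le e^{\gamma D}$, it follows that $\E G_{\bar\sigma}\le(KD)^Ce^{\gamma D}$. A breach by this score requires $G\ge e^{\gamma D+\gamma W\sqrt D}$. Markov's inequality and a union over the $KW$ scores bound the probability of a breach. A failure without a breach forces $\sum_{t<\bar\sigma}b_t^\gamma\ge e^{\gamma\sqrt D}/3$, and (a) bounds the probability of that.

(c) The numbers $y_j=s_j+D/W$ sum to $D$ and are at least $-\sqrt D$, so $y_\ell\le D+W\sqrt D$. For $j\ne\ell$ we have $a_j/a_\ell\le Wb$, so $y_j\le y_\ell-D+\sqrt D+\ln W$. Hence $y_j=O(\sqrt D)$ and $y_\ell=D+O(\sqrt D)$.
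\end{proof}

\subsection{The capture law and the flip law}

With exactly $\gamma$ parts missing, drift and variance are of the same order in the masses. The powers of $D$ lost in Lemma~\ref{lem:settle} are then too costly, and we need an estimate that is sharp up to constants.

\begin{lemma}[The gradient captures $\gamma$ parts]\label{lem:capture}
There is $\eta_0=\eta_0(K,W,B)\in(0,1]$ with the following property. Let $\eta\le\eta_0$, and let $\xi$ be the first time at which more than $\gamma$ heads have $p_h<\frac12$. From any initial state $(a^h)_h$,
\[
\E\min(\xi,\tstar)\le C\sum_h\prod_{j\ge2}\big(1+a^h_j/p_h\big)^\gamma .
\]
\end{lemma}

Define the \emph{outcome} of a stage to be $\gamma$ if it forms, and $\max(m',\gamma)$ if it settles with $m'$ missing parts. Put
\begin{equation}\label{eq:rates}
r^-_m=\frac mW,\qquad r^+_m=(K-m)\Big(1-\frac1W\Big).
\end{equation}

\begin{proposition}[One stage of training]\label{prop:flip}
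Let $\eta\le\eta_0$, let $\delta>0$ be small, and put $\eps=1/\ln(1/\delta)$. Take a state of age $D\ge D_*(\delta)$ with $m$ missing parts, and run a stage at level $e^\delta D$. With implied constants independent of $\delta$:
\begin{enumerate}
\item[(a)] if $m\le\gamma$, the stage forms with probability $1-O(\delta)$;
\item[(b)] if $m>\gamma$, the outcome is $m\pm1$ with probability $\delta r^\pm_m+O(\delta\eps)$, and is $m$ with probability $1-\delta(r^-_m+r^+_m)+O(\delta\eps)$.
\end{enumerate}
\end{proposition}

\emph{Outline} (full proofs of both statements are in App.~\ref{app}). Capture follows from a Lyapunov function that is at least $p^{-\gamma}$ and that noise raises by only $O(\eta^2)$ per step. For flips, we rescale each required score to lie essentially in $[0,1]$. While more than $\gamma$ parts are missing its total drift is negligible, and by Lemma~\ref{lem:settle} it ends near $0$ or $1$. So it plays gambler's ruin, which gives the rates \eqref{eq:rates}. Lemma~\ref{lem:mom}(iv) rules out simultaneous flips.

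\subsection{The barrier law}

The rates \eqref{eq:rates} define a continuous-time birth--death chain. It counts the wrong heads when each head redraws its slot uniformly at rate one, and it is reversible for $\pi=\mathrm{Binomial}(K,1-1/W)$.

Let $K>\gamma$, and let $T_m$ be the time this chain takes to reach $\gamma$ from $m>\gamma$. Let $-\lambda$ be the top eigenvalue of its generator killed at $\gamma$. Let $\psi>0$ be the corresponding eigenvector on $\{\gamma+1,\dots,K\}$, with $\psi(K)=1$.

\begin{proposition}[The exponent is a combinatorial barrier]\label{prop:rate}
\leavevmode
\begin{enumerate}
\item[(a)] $\displaystyle\pi([0,\gamma])\le\lambda\le\frac{(\gamma+1)\,\pi(\gamma+1)}{W\,\pi([\gamma+1,K])}$. For fixed $W$, therefore, $\ln\lambda=-K\ln W+O(\ln K)$.
\item[(b)] Fix $K$ and let $W\to\infty$. Then $\lambda\sim(\gamma+1)\binom K{\gamma+1}W^{\gamma-K}$, and $\lambda T_m$ converges in law to $\mathrm{Exp}(1)$ for every $m>\gamma$.
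\end{enumerate}
\end{proposition}

\begin{proof}
(a) The eigenvalue $\lambda$ minimizes $\mathcal E(f)/\pi(f^2)$ over $f$ vanishing on $[0,\gamma]$, where $\mathcal E$ is the Dirichlet form. The indicator of $[\gamma+1,K]$ gives the upper bound. The Efron--Stein inequality on $\{1,\dots,W\}^K$ says that $\mathcal E(f)\ge\operatorname{Var}_\pi f$. By Cauchy--Schwarz, $\operatorname{Var}_\pi f\ge\pi([0,\gamma])\,\pi(f^2)$.

(b) The killed generator converges to the pure-birth generator with rates $K-m$. Its top eigenvalue is simple and has a constant eigenvector, so $\psi\to1$. Write $M_u$ for the chain. The identity $\psi(m)e^{-\lambda u}=\E[\psi(M_u);T_m>u]$ gives $P(T_m>u)\sim e^{-\lambda u}$, uniformly in $u$. Finally, reversibility gives
\[
\lambda\sum_{m>\gamma}\pi(m)\psi(m)=\pi(\gamma+1)\,r^-_{\gamma+1}\,\psi(\gamma+1),
\]
and the sum on the left tends to $1$.
\end{proof}

\section{The law read forward: emergence}

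\subsection{The tail of the wait}

\begin{theorem}[Logarithmic tail]\label{thm:tail}
Let $\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] If $K\le\gamma$, then $\E\tstar<\infty$ from every initial state.
\item[(b)] If $K>\gamma$, then $P(\tstar>t)\le(\ln t)^{-\lambda+o(1)}$ as $t\to\infty$, from every initial state. In particular the circuit forms almost surely.
\item[(c)] If $K>\gamma$, then
\[
P(\tstar>t)=(\ln t)^{-\lambda+o(1)}
\]
from every state of sufficiently large age with more than $\gamma$ missing parts. The same holds from zero scores, provided $\gamma=1$ or $W\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is Lemma~\ref{lem:capture} with $\xi=\infty$.

(b) Fix a small $\delta$. Run consecutive stages at levels $D_k=e^{k\delta}(\ln\ln t)^3$, for $k=0,\dots,N$, where $N$ is the largest index with $3e^{\gamma D_N}\le t$. Then $N\delta\sim\ln\ln t$, and for large $t$ the stages last at most $t$ steps in total. By Lemma~\ref{lem:settle}(b), the probability that one of them fails is smaller than every negative power of $\ln t$.

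Give a settled state with $m$ missing parts the weight $\psi(m)$ if $m>\gamma$, and $\sqrt\delta$ if $m\le\gamma$. Set the weight to $0$ after formation or failure. Each stage after the first multiplies the expected weight by at most $1-\lambda\delta+O(\delta\eps)$. For $m>\gamma$ this follows from Proposition~\ref{prop:flip}(b) and the eigenvalue equation. For $m\le\gamma$ the factor is $O(\sqrt\delta)$, by Proposition~\ref{prop:flip}(a). So all the stages settle with probability at most
\[
C\delta^{-1/2}\big(1-\lambda\delta+O(\delta\eps)\big)^N=(\ln t)^{-\lambda+O(\eps)+o(1)} .
\]
Let $t\to\infty$, and then $\delta\to0$.

(c) Start at age $D\ge D_*(\delta)$ with $m>\gamma$, and use the levels $D_k=e^{k\delta}D$. This time give states with $m\le\gamma$ the weight $0$. By Proposition~\ref{prop:flip}(b), the first $N$ stages all settle with more than $\gamma$ missing parts with probability at least $c(1-\lambda\delta-O(\delta\eps))^N$. On that event $\tstar>e^{\gamma D_N}/2$. Hence $P(\tstar>t)\ge(\ln t)^{-\lambda-O(\eps)-o(1)}$.

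To let $\delta\to0$, it suffices to reach arbitrarily large ages with $m>\gamma$, before formation and with positive probability. From a sufficiently old state, the previous paragraph does this with one fixed value of $\delta$. From zero scores we give explicit paths, using batches of identical examples.

For $\gamma=1$, let every head draw slot $2$, with reward $+1$, at every step. All heads keep the form $D(e_2-\one/W)$. The margin $D$ grows by $\eta(1-a_2)W/(W-1)$ per step, so it tends to infinity.

For $\gamma=2$ and $W\ge3$, pick two heads $h,k$. Use the example with $z_j=-1$ on all their wrong slots and $z_j=1$ everywhere else. The other heads do not move, the wrong slots of each head remain equal, and
\[
\Delta^h_1=-2\eta\,p_h(1-p_h)(1-2p_k),
\]
and symmetrically for $k$. All the $p$'s stay at most $\frac13$. Since $p_h\asymp e^{Ws^h_1/(W-1)}$, each such move raises $e^{-Ws^h_1/(W-1)}$ by an amount between two positive constants. After $i$ sweeps through the pairs $(1,2),(2,3),\dots,(K,1)$, every head has $s^h_1=-(1-1/W)\ln i+O(1)$. For large $i$ this state has age $(W-1)\ln i$ with $K$ missing parts. On both paths $\phi\le\frac14$ throughout.
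\end{proof}

\begin{remark}
In case (c), $\E(\tstar)^\theta=\infty$ for every $\theta>0$, however small the step size. Dong's clock law takes $\tstar/\E\tstar$ to be asymptotically exponential, under an explicit mixing assumption. Theorem~\ref{thm:tail} shows that the absence of partial credit and small minibatch noise do not by themselves give that conclusion.
\end{remark}

\subsection{The typical wait}

For fixed $K$ and small $\eta$, the tail from zero scores concerns rare runs. For sampled attention at a fixed step size, slow runs become typical as $K$ grows.

\begin{theorem}[Triply exponential formation time]\label{thm:triple}
Consider sampled attention started from zero scores. Fix any $\eta>0$, $B\ge1$ and $W\ge2$. As $K\to\infty$,
\[
\frac{\ln\ln\ln\tstar}{K}\longrightarrow\ln W\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Here $c_0=1/B$, so the constant in Lemma~\ref{lem:settle} does not depend on $K$.

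\emph{Lower bound.} Unless all heads draw slot $1$, the reward is a fair sign. Consider the \emph{null run}, in which every reward is an independent fair sign. The two runs can be coupled to agree until an example in which all heads draw slot $1$. Such an example has conditional probability at most $B\phi_t$ at step $t$. So $P(\tstar>T)\to1$ for any horizon $T=T(K)$ such that $\sum_{t\le T}\phi_t\to0$ in probability in the null run.

Condition the null run on all its rewards. The heads are then independent and driftless, each is symmetric in its slots, and each satisfies Lemma~\ref{lem:mom}(i) and (iii). In particular $\E\phi_t=W^{-K}$, so the steps $t<K$ contribute $o(1)$.

Fix a small $\delta$ and put $D'=(1+\delta)D$. Call a head \emph{$D$-wrong} if $s_1(t)\le-D/(2W)$ for all $t\in[e^D,e^{D'}]$. We claim that, for large $D$,
\begin{equation}\label{eq:wrong}
P(\text{a given head is not $D$-wrong})\le1/W+3\delta .
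\end{equation}
Apply Lemma~\ref{lem:settle} to this head alone, from time $0$, at both levels $D$ and $D'$. With probability at least $1-1/W-o(1)$, the stage at level $D$ settles on a slot other than $1$. From then on, stopped at the time $\bar\sigma$ of level $D'$, the process $s_1+D'/W+\sqrt{D'}+\eta$ is a nonnegative martingale. It starts at $\delta D/W+o(D)$, so it reaches $D/(2W)$ with probability at most $2\delta+o(1)$. A breach at level $D'$ has probability $o(1)$. This proves \eqref{eq:wrong}.

By \eqref{eq:cons}, a $D$-wrong head has $p\le t^{-1/(4W)}$ on $[e^D,e^{D'}]$. So $8W$ such heads give $\phi_t\le t^{-2}$ there. By independence, there are fewer than $8W$ of them with probability at most $K^{8W}(1/W+3\delta)^{K-8W}$. Take a union over the levels $D=(1+\delta)^k\ln K$ with $0\le k<N=\lfloor(1/W+4\delta)^{-K}\rfloor$. With probability tending to one,
\[
\phi_t\le t^{-2}\quad\text{for all }K\le t\le T=\exp\big((1+\delta)^N\big).
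\]
Hence $P(\tstar>T)\to1$. Since $\ln\ln\ln T=-K\ln(1/W+4\delta)+O_\delta(1)$ and $\delta$ is arbitrary, the lower bound follows.

\emph{Upper bound.} Return to the true run, and use stages at levels $D_k=W^{4K}K^{2k}$. By Lemma~\ref{lem:settle}(a), a stage at level $D$ starts with $|s|_\infty\le D/K^2$, even if the previous stage failed. For large $K$, the product
\[
\Pi=\prod_h\big(s^h_1/D+1/W+2D^{-1/2}\big)
\]
has nonnegative factors and is at most $2$ throughout the stage. It starts above $W^{-K}/2$.

The process $\Pi$ is a submartingale. Indeed, for a single example and a nonempty set $A$ of heads, $\E\prod_{h\in A}r(\one_{J_h=1}-p_h)$ equals $0$ if $|A|$ is even, and $\phi\prod_{h\in A}(1-p_h)$ if $|A|$ is odd. Expanding over the independent examples of a batch gives $\E_t\prod_{h\in A}\Delta^h_1\ge0$.

If the stage settles, some head has a wrong leader, since otherwise $\phi\ge(1-b)^K\ge\frac12$. Then $\Pi\le4D^{-1/3}=o(W^{-K})$ by Lemma~\ref{lem:settle}(c). Failure has probability $o(W^{-K})$. Optional stopping shows that each stage forms with conditional probability at least $W^{-K}/5$. So, with probability tending to one, the circuit forms within $KW^K$ stages, and then $\ln\ln\tstar=O(W^KK\ln K)$.
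\end{proof}

\section{The law read backward: loss of plasticity}

Suppose earlier training has left the heads at $s^h=D(e_{\ell_h}-\one/W)$, with $m$ of them on wrong slots. From now on only the target task is shown. By Proposition~\ref{prop:gd}, exact gradient descent needs $e^{mD+O(1)}$ steps. Its exponent counts the missing parts and ignores $K$, as in \cite{dong}. Noise changes this.

\begin{theorem}[The wait on an aged substrate]\label{thm:aged}
Let $\eta\le\eta_0$. Start from any state of age $D$ with $m$ missing parts, and let $D\to\infty$.
\begin{enumerate}
\item[(a)] If $m\le\gamma$, then $P(\tstar\le e^{(\gamma+\theta)D})\to1$ for every $\theta>0$.
\item[(b)] If $m>\gamma$, then $\ln\ln\tstar-\ln(\gamma D)$ converges in law to $T_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\delta\to0$ in Proposition~\ref{prop:flip}(a).

(b) Run stages at levels $D_k=e^{k\delta}D$, $k\ge1$, and let $N$ be the first one with outcome $\gamma$. Compare the outcomes with the chain \eqref{eq:rates}, absorbed at $\gamma$ and observed at multiples of $\delta$. By Proposition~\ref{prop:flip}(b), their one-step laws differ by $O(\delta\eps)$ in total variation. So for fixed $u\ge1$ they can be coupled so that $|N\delta-T_m|\le\delta$, except with probability $O(u\eps)+P(T_m>u)$.

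Except with probability $O(\delta)$, we also have $N\ge2$ and formation by the end of stage $N+1$. In that case $e^{\gamma D_{N-1}}/2\le\tstar\le3e^{\gamma D_{N+1}}$, so
\[
|\ln\ln\tstar-\ln(\gamma D)-N\delta|\le\delta+o(1).
\]
Let $D\to\infty$, then $\delta\to0$, then $u\to\infty$.
\end{proof}

\begin{corollary}[Beyond $\gamma$ missing parts, the wait depends on size]\label{cor:size}
Fix $K\ge m>\gamma$. Let $D\to\infty$ and then $W\to\infty$, always with $\eta\le\eta_0$. Then
\[
(\gamma+1)\binom K{\gamma+1}W^{\gamma-K}\,\big(\ln\ln\tstar-\ln(\gamma D)\big)
\]
converges in law to $\mathrm{Exp}(1)$, whatever the value of $m$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:aged}(b) with Proposition~\ref{prop:rate}(b).
\end{proof}

\textbf{Three missing parts.} Take soft attention with $K=m=3$. Then $T_3$ is exponential with rate $3/W$, so
\[
P(\tstar>e^{2xD})\longrightarrow x^{-3/W}\qquad(x\ge1).
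\]
For $W=30$ the limiting median of $(\ln\tstar)/D$ is $2048$, against $3$ for exact gradients.

With three of five parts missing, the rate for large $W$ is about $30/W^3$ in place of $3/W$. The two built parts give no lasting advantage, because each is lost at rate $1-1/W$, while each missing part arrives at rate $1/W$. Dong's missing-parts experiment protects built parts with a maintenance stream, and reports that they decay without it \cite{dong}. In our model this decay determines the barrier.

\section{Scope and limits}\label{sec:scope}

The readout is fixed, each head has its own block of slots, and the loss is linear in the output. Cross-entropy adds a label-free force toward uniform predictions \cite{dong}, and weight decay pulls the scores toward zero. Neither is covered here, and neither is Adam. The experiments of \cite{dong} use all three, so our theorems do not contradict them.

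Theorems~\ref{thm:tail} and~\ref{thm:aged} need $\eta\le\eta_0(K,W,B)$, and we have not found the best threshold. Theorem~\ref{thm:triple} allows any fixed step size, but it covers only sampled attention and says nothing about a step size that shrinks with $K$. Theorem~\ref{thm:tail}(c) omits soft attention with $W=2$ from zero scores; there all $v_h\ge0$, so no $p_h$ ever decreases. All the laws are asymptotic, and we give no rates of convergence.

\section{Related work: convergence theorems, and what a waiting law adds}

\textbf{Conjunctions.} The order parameter, the missing-parts question and the rate-law framing come from Dong \cite{dong}. Barak et al.\ \cite{barak} show that SGD learns parities by amplifying a small population signal. Ben Arous, Gheissari and Jagannath \cite{bgj} classify online SGD in high dimension by the order to which that signal vanishes, with steps that shrink with the dimension. Gradient flow on a product of softmax selectors is integrated in \cite{matched}, so Proposition~\ref{prop:gd} is included only as a baseline.

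\textbf{Softmax policy gradient.} This is the closest rigorous work. Mei et al.\ \cite{mei24} prove almost sure convergence of the gradient bandit at every constant step size. Robertson et al.\ \cite{robertson} extend this to tied rewards and to REINFORCE in finite-horizon Markov decision processes. For a single head, Baudry et al.\ \cite{baudry} and Lattimore \cite{lat1,lat2} bound the regret at small steps and show that larger steps can spoil it. We borrow from that literature the conserved sum of scores and the use of exponentials of scores as test functions. Lemma~\ref{lem:capture} with $K=\gamma=1$ is an estimate of the same kind. Theorem~\ref{thm:tail} shows that a second sampled head already removes every finite moment of the wait, at all small step sizes.

For exact gradients, slow escape from a corner of the simplex is studied in \cite{mei20}. Li et al.\ \cite{li} prove a lower bound that is doubly exponential in the effective horizon of a constructed decision process. Li, Lai and Wang \cite{traps} exhibit coordination traps for independent learners with a common reward. In our task the population gradient always favors the required slots, and the delay is due to noise. We know of no earlier sharp waiting law for such a conjunction under stochastic updates, and of no earlier triply exponential one.

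\textbf{Collapse and aging.} The tendency of SGD to linger where its noise vanishes is the stochastic collapse of Chen et al.\ \cite{chen}. Varre, Rofin and Flammarion \cite{varre} prove that gradient flow with trained values also polarizes a softmax. Loss of memory between the times $t$ and $t^x$ is known in glassy dynamics as extremal aging \cite{bg,gun}, where it comes from a random environment with very heavy tails. Our model has no random environment. The correctors in Lemmas~\ref{lem:settle} and~\ref{lem:capture} are instances of the classical perturbed Lyapunov method. The bound on double flips is modeled on exit estimates for planar Brownian motion in a wedge \cite{spitzer}.

\section{Conclusion}

In this model the nucleation law keeps its barrier, $e^{-\beta K}$ with $\beta=\ln W$, but it runs on the clock $\ln\ln t$. The gradient completes a committed circuit that lacks two soft parts or one sampled part. Beyond that, the task's own noise commits heads faster than the signal can move them, and it dislodges parts that were already built. Plasticity is then lost for all practical purposes with no competing task, even though the circuit still forms with probability one.

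\appendix
\section{Capture and flips: full proofs}\label{app}

\subsection{Capture}

\begin{proof}[Proof of Lemma~\ref{lem:capture}]
Take $\eta\le1$. Until the last line, constants do not depend on $\eta$. Consider one head, and write $p$ and $b$ for $p_h$ and $b_h$. With $\kappa=1/(4W)$, define
\[
S=\gamma\sum_{j\ge2}\ln(1+a_j/p),\qquad Q=-\gamma\ln p,\qquad U=(1-\kappa)S+\kappa Q,\qquad F=2e^S-e^U .
\]
Since $\prod_{j\ge2}(1+a_j/p)\ge1/p$, we have $Q\le U\le S$ and $e^S\le F\le2e^S$. We show that
\begin{equation}\label{eq:F}
\E_t\Delta F\le-\tfrac12\eta\phi\,(1-p)^2p^{-\gamma}+C\eta^2 .
\end{equation}

\emph{First order.} Along $d=e_1-a$,
\[
\partial_dS=-\gamma\sum_{j\ge2}\frac{a_j}{a_j+p}(a_j+1-p)\le-\gamma(1-p)^2,\qquad
\partial_dQ=-\gamma|d|^2\ge-2\gamma(1-p)^2 .
\]
Therefore
\[
\partial_dF=\big(2e^S-(1-\kappa)e^U\big)\partial_dS-\kappa e^U\partial_dQ\le-\gamma(1-2\kappa)e^S(1-p)^2 .
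\]
With $e^S\ge p^{-\gamma}$ and Lemma~\ref{lem:mom}(ii), this gives the first term of \eqref{eq:F}.

\emph{Second order.} Primes denote derivatives along the segment from $s$ to $s+\Delta$. On this segment the masses, $e^S$ and $e^U$ change by bounded factors. Put $w_j=p/(a_j+p)$, so that $w_1=\frac12$, and let $Z=\sum_{j\ge1}w_j\Delta_j^2$. Because $\sum_j\Delta_j=0$,
\[
S'=-\gamma W\Delta_1-\gamma\sum_{j\ge2}w_j(\Delta_j-\Delta_1),\qquad
S''=\gamma\sum_{j\ge2}w_j(1-w_j)(\Delta_j-\Delta_1)^2 .
\]
Thus $S''\ge0$ and $S'^2+S''\le CZ$. Next,
\[
U'=\gamma\kappa\langle a,\Delta\rangle+O(\sqrt Z),\qquad
U''\ge\gamma\kappa\Big(\sum_ja_j\Delta_j^2-\langle a,\Delta\rangle^2\Big).
\]
So $U'^2+U''\ge c\Delta_\ell^2-CZ$, where $\ell$ is the leader at $s$. It follows that $F''\le Ce^SZ-ce^U\Delta_\ell^2$ on the segment, and the right side may be evaluated at $s$.

By \eqref{eq:var}, $\E_tZ\le C\eta^2\sum_jw_ja_jb^{\gamma-1}\le C\eta^2pb^{\gamma-1}$ and $\E_t\Delta_\ell^2\ge c\eta^2b^\gamma$. With $x=b/p$, the expected Taylor remainder is therefore at most
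\[
\eta^2e^{S-Q}\big(Cx^{\gamma-1}-c\,e^{-\kappa(S-Q)}x^\gamma\big).
\]
Now $e^{S-Q}=[p\prod_{j\ge2}(1+a_j/p)]^\gamma\le(1+x)^{\gamma W}$. Indeed, each non-leader contributes at most $1+x$, and if $\ell\ne1$ then $p(1+a_\ell/p)\le1$. So the bracket is at most $Cx^{\gamma-1}-cx^\gamma(1+x)^{-1/2}$, which is negative for large $x$. For bounded $x$ the remainder is at most $C\eta^2$. This proves \eqref{eq:F}.

\emph{Summing over heads.} Let $V=\sum_hF(s^h)$ and $p_*=\min_hp_h$. Before $\min(\xi,\tstar)$ we have $1-p_*\ge1/(2K)$ and $\phi\ge2^{-K}p_*^\gamma$. Hence
\[
\E_t\Delta V\le-\frac{\eta\,2^{-K}}{8K^2}+CK\eta^2\le-c\eta
\]
for $\eta\le\eta_0$. Since $V\ge0$, we get $\E\min(\xi,\tstar)\le V_0/(c\eta)$.
\end{proof}

\subsection{States in which the signal is negligible}

Fix a stage at level $L$, and put $q_h=s^h_1/L+1/W$ and $\omega=2WL^{-1/2}$. Up to time $\sigma$, each $q_h$ lies in $[-\omega,1+\omega]$. Its increments are at most $\eta/L$ in size, and its drift lies in $[0,\eta\phi/L]$.

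For large $L$ we use three simple facts. If $q_h\le1/(4W)$, then $p_h<\frac12$ by \eqref{eq:cons}, so the circuit is not formed. If $q_h\ge\frac34$, then every other slot has $s^h_j/L+1/W\le\frac14+\omega$, so $p_h\ge\frac12$. If the stage settles, each $q_h$ is within $o(1)$ of $0$ or $1$.

For $0<\eps\le1/(4W)$, call a state \emph{$\eps$-quiet} if $\gamma$ heads have $q\le\eps$ and a further head has $q\le1-2W\eps$.

\begin{lemma}[Quiet states]\label{lem:quiet}
In an $\eps$-quiet state, $\phi\le2e^{-\eps L}b^\gamma$. Consequently, for fixed $\eps$ and every stopping time $\zeta\le\sigma$,
\[
\E_\zeta\sum_{\zeta\le t<\sigma}\phi_t\,\one\{s_t\text{ is $\eps$-quiet}\}=o(1).
\]
\end{lemma}

\begin{proof}
Each of the $\gamma$ heads has $s_1\le-\eps L$. Slot $1$ is therefore not its leader, and $p\le\min(b,e^{-\eps L})$. If slot $1$ does not lead the further head, that head has $p\le b$ and the bound follows.

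Suppose slot $1$ does lead the further head. Some other slot of that head has $s_j\ge-s_1/(W-1)$. Since $Ws_1/(W-1)\le Lq$ when $q\le1$,
\[
b\ge W^{-1}e^{-Ws_1/(W-1)}\ge W^{-1}e^{-L+2W\eps L}.
\]
Now take one of the first $\gamma$ heads. It has $e^{Ws_1}\le e^{-L+W\eps L}\le Wb\,e^{-W\eps L}$. By \eqref{eq:cons},
\[
p^{W-1}\le b^{W-2}e^{Ws_1}\le Wb^{W-1}e^{-W\eps L}.
\]
So $p\le2be^{-\eps L}$, while the other $\gamma-1$ heads have $p\le b$. This proves the bound. The consequence follows from Lemma~\ref{lem:settle}(a).
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Suppose that at a stopping time $\zeta\le\sigma$ each $q_h$ is within a small $\theta$ of $0$ (a \emph{low} head) or of $1$ (a \emph{high} head). With conditional probability at least $1-C\theta-o(1)$, the following hold through time $\sigma$. Every high head keeps $q\ge\frac34$. If more than $\gamma$ heads are low, each of them keeps $q\le1/(4W)$.
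\end{lemma}

\begin{proof}
For a high head, $1+\omega-q_h$ is a nonnegative supermartingale, and the maximal inequality applies. For the low heads, stop $X=\sum_{\rm low}(q_h+\omega)\ge0$ at $\sigma$ or when it exceeds $1/(4W)$. Before that time the state is $1/(4W)$-quiet. By Lemma~\ref{lem:quiet}, the stopped value has conditional mean at most $K\theta+o(1)$. Apply Markov's inequality.
\end{proof}

\subsection{One stage of training}

\begin{proof}[Proof of Proposition~\ref{prop:flip}]
Take $L=e^\delta D$. We fix $\delta$ before letting $D$ grow, so every $o(1)$ is eventually below $\delta^2$. For a missing head put $Y_h=q_h$ and $\rho_h=1/W$. For a built head put $Y_h=1-q_h$ and $\rho_h=1-1/W$. Then
\begin{equation}\label{eq:Y0}
Y_h(0)=\rho_h(1-e^{-\delta})+o(1)=\rho_h\delta+O(\delta^2).
\end{equation}

(a) In a missing head, $s_j-s_1\ge-2D^{2/3}$ for all $j$. By \eqref{eq:cons}, its product in Lemma~\ref{lem:capture} is at most $e^{-\gamma Ws_1+o(D)}=e^{\gamma D+o(D)}$. In a built head the product is bounded. Since $n\ge e^{\gamma L}$, Markov's inequality gives $P(\min(\xi,\tstar)\ge n/2)=o(1)$.

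Outside this event, settling requires $\xi\le\sigma$. Some built head must then fall below $p=\frac12$ during the stage, which has probability $O(\delta)$ by Lemma~\ref{lem:stable}. Failure has probability $o(1)$.

(b) Let $\tau_h$ be the first time that $Y_h\ge\eps$. Let $\zeta$ be the earliest of three times: $\sigma$, the second smallest $\tau_h$, and the first time that some $Y_h\ge1-2W\eps$. Since $m\ge\gamma+1$, the state is $\eps$-quiet before $\zeta$. By Lemma~\ref{lem:quiet},
\begin{equation}\label{eq:nodrift}
\E\sum_{t<\zeta}\phi_t=o(1).
\end{equation}

\emph{Step 1: double flips are negligible.} Let $A_{\rm two}$ be the event that two of the $\tau_h$ are at most $\zeta$. Put $X_h(t)=Y_h(t\wedge\tau_h\wedge\zeta)+\delta\in[\delta/2,1]$ and $\alpha=\frac12+\frac1{4W}$. For $h\ne k$, let $u,w=o(1)$ be the relative increments of $X_h,X_k$ in one step. Then
\[
(1+u)^\alpha(1+w)^\alpha=1+\alpha(u+w)-\tfrac\alpha2\big[(1-\alpha)(u^2+w^2)-2\alpha uw\big]+o(u^2+w^2).
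\]
By Lemma~\ref{lem:mom}(ii) and (iv),
\[
|\E_tu|+|\E_tw|\le C_\delta\phi,\qquad 2|\E_tuw|\le(1-\tfrac1W)\,\E_t(u^2+w^2)+C_\delta\phi .
\]
These bounds remain true after either process has stopped. Since $1-\alpha-\alpha(1-\frac1W)=\frac1{4W^2}>0$, we get $\E_t\Delta\big((X_hX_k)^\alpha\big)\le C_\delta\phi$ for large $D$.

By \eqref{eq:Y0} and \eqref{eq:nodrift}, $\E(X_hX_k)^\alpha\le(2\delta)^{2\alpha}+o(1)$ at time $\zeta$. If $\tau_h,\tau_k\le\zeta$, then $(X_hX_k)^\alpha\ge\eps^{2\alpha}$ at that time. Summing over pairs,
\[
P(A_{\rm two})\le C(\delta/\eps)^{1+1/(2W)}+o(1)=O(\delta\eps).
\]

\emph{Step 2: gambler's ruin.} Let $A_h=\{Y_h(\zeta)\ge1-2W\eps\}\setminus A_{\rm two}$. On $A_h$ every other head has $Y_k(\zeta)<\eps$, so these events are disjoint.

Outside $A_{\rm two}\cup\bigcup_hA_h$ we have $\zeta=\sigma$, and the state at $\sigma$ is still $\eps$-quiet. So the stage does not form. Unless it fails, it settles with every $Y_h=o(1)$, and its outcome is $m$.

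By \eqref{eq:nodrift}, $\E Y_h(\zeta)=Y_h(0)+o(1)$. Splitting the expectation over the events above gives
\[
\rho_h\delta=P(A_h)+O(\eps)\sum_kP(A_k)+O(\delta\eps).
\]
Summing over $h$ shows that $\sum_kP(A_k)=O(\delta)$. Hence $P(A_h)=\rho_h\delta+O(\delta\eps)$.

\emph{Step 3: a flip lasts.} On $A_h$, apply Lemma~\ref{lem:stable} at time $\zeta$ with $\theta=2W\eps$. The number $m'$ of low heads is $m-1$ if $h$ was missing, and $m+1$ if $h$ was built. Discard a conditional probability $O(\eps)$, and the event of failure. If $m'>\gamma$, the stage then settles with exactly $m'$ missing parts. If $m'=\gamma$, it forms or settles with at most $\gamma$ missing parts. In both cases the outcome is $m'$.

Finally, $\rho_h$ sums to $r^-_m$ over the missing heads and to $r^+_m$ over the built heads.
\end{proof}

\end{document}
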